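# Natural Enemies in Iterated Prisoner's Dilemma: How Many Opponents Does It Take to Test Invincibility?

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategy of the Iterated Prisoner's Dilemma is invincible if no opponent can outscore it in the long run. Wang and Lin characterized the invincible memory-one strategies, and their proof exposes the other strategies with just two fixed opponents. We ask how many opponents are needed for memory $n$. The game is noiseless, payoffs are expected limit averages, and a loss of any size counts. The opponents may be randomized finite automata of any size.

We show that the smallest panel that beats every beatable memory-$n$ strategy has $2^{\Theta(4^n)}$ members. Suppose instead that the panel only has to beat the strategies that can be made to lose by more than a fraction $\theta\in(0,1)$ of the largest possible gap. For large $n$ the number then falls to between $c\,4^n/n^7$ and $4^n$, whatever $\theta$ is. If the opponents can only recall a bounded number of rounds, the number stays doubly exponential. A single opponent with an unbounded counter suffices in every case.

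## Introduction

In the Iterated Prisoner's Dilemma (IPD), two players repeatedly choose between Cooperate (C) and Defect (D). They are paid according to Table 1, where $T>R>P>S$.

| | C | D |
|---|---|---|
| **C** | $(R,R)$ | $(S,T)$ |
| **D** | $(T,S)$ | $(P,P)$ |

*Table 1: Payoffs of one round.*

Wang and Lin (2017) call a strategy *invincible* if it never loses in limit average payoff. Let $p_1,\dots,p_4$ be the probabilities of cooperating after the outcomes CC, CD, DC and DD. They showed that, up to edge cases involving the first move, invincibility means $p_4=0$ and $p_2+p_3\le1$. The necessity half of their proof uses two opponents. Always Defect beats the strategies with $p_4>0$, and $(0,0,0,1)$ beats those with $p_4=0$ and $p_2+p_3>1$. So a memory-one strategy that survives these two matches survives all matches.

This paper asks how long such a list of natural enemies must be for memory $n$. We call the list a *panel*. We also allow a tolerance $\theta$, in which case the panel may overlook strategies that cannot be beaten by more than $\theta(T-S)$ per round. Table 2 gives the answers.

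| Members of the panel | $\theta=0$ | $0<\theta<1$ |
|---|---|---|
| memory-$k$ strategies, $k$ arbitrary | $2^{\Theta(4^n)}$ | between $2^{c4^n/n^6}$ and $2^{4^n}$ |
| finite automata | $2^{\Theta(4^n)}$ | between $c\,4^n/n^7$ and $4^n$ |
| automata with one counter | $1$ | $1$ |

*Table 2: Size of the smallest panel for large $n$. Throughout, $c$ denotes a positive absolute constant.*

The middle row is the main result. One might expect the panel to grow steadily towards the exact one as $\theta$ shrinks. In fact one opponent per $n$-round history is enough at every positive tolerance, and nearly that many are needed even at $\theta=0.99$. The number jumps at $\theta=0$.

We first fix notation and review earlier work. We then treat exact panels and panels with a tolerance, and finally the first and last rows of Table 2.

## Background

### Iterated Prisoner's Dilemma

Player X is being tested and Y is the opponent. We identify C with $1$ and D with $0$. A round is a pair $(x,y)$, also written CC, CD, DC or DD, with X's move first. In this round Y earns $(T-S)(x-y)$ more than X, so we call $x-y$ the *lead*. Let $L_t$ be the total lead in the first $t$ rounds, and put
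$$\Delta(X,Y)=\lim_{t\to\infty}\mathbb E L_t/t$$
when the limit exists.

**Definition 1 (Margin).** Y *beats* X if $\liminf_t \mathbb EL_t/t>0$. The *margin* of X is $\mu(X)=\sup_Y\limsup_t\mathbb EL_t/t$, where Y ranges over all strategies. X is *invincible* if $\mu(X)=0$.

A defecting opponent never has a negative lead, so $0\le\mu(X)\le1$.

### Test Opponents

Invincible strategies and close variants are also known as unbeatable (Duersch, Oechssler and Schipper 2012), competitive (Hilbe, Traulsen and Sigmund 2015) and defensible (Murase and Baek 2020).

Longer memory gives no advantage against a known memory-$n$ strategy (Press and Dyson 2012), and a best response can be taken to be pure (see Wang and Lin 2019). This gives the standard panel of $2^{4^n}$ opponents. Much shorter lists are known in special cases. For the related partner property in the donation game, Glynatsi, Nowak and Hilbe (2024) need two opponents for reactive-2 strategies and five for reactive-3 strategies. We know of no earlier lower bound on the size of panels for memory $n$.

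A member of a panel does not know whom it faces, so the problem is also one of learning with finite memory (Hellman and Cover 1970). The closest result is that of Křetínský, Pérez and Raskin (2018). They learn nearly optimal average reward with finite memory in a strongly connected Markov decision process, and show that exact optimality needs infinite memory. They assume that the possible transitions and a lower bound on their probabilities are known. Our opponents know neither, and their mistakes may be irreversible.

## Memory-$n$ Strategies

A *state* is a word of $n$ rounds, and there are $N=4^n$ states. A *memory-$n$ strategy* plays an arbitrary opening for $n$ rounds. After that it cooperates with probability $p(s)$, where the state $s$ consists of the last $n$ rounds.

An *automaton* has finitely many internal states. Its move depends on its internal state, which it updates after seeing each round. Its initial state, moves and updates may all be random. Every memory-$k$ strategy is an automaton, but an automaton can also keep a piece of information forever.

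A match between two automata is a finite Markov chain. Hence $L_t/t$ converges almost surely to a number that depends only on the recurrent class entered, called the *gain* of that class. The expected gain is $\Delta(X,Y)$.

Join each state $s$ by an edge to the four states obtained by appending a round $(x,y)$ and dropping the oldest round.

**Definition 2 (Plan).** A *plan* is a strongly connected subgraph $G$, with at least one edge, in which all edges leaving a given vertex have the same $y$. To *follow* $G$ is to play this $y$. The plan is *closed* for X if, at each vertex, its edges carry exactly the moves $x$ that X plays there with positive probability.

Following a closed plan gives an irreducible Markov chain with a stationary distribution $\pi_G$. Its gain $g(G)$ is the mean under $\pi_G$ of the lead in the last round of the state.

**Lemma 1.** *Let X have memory $n$ and $\mu(X)>\theta\ge0$. Then there is a closed plan $G$ with $g(G)>\theta$ such that, against an opponent who tosses fair coins, each vertex of $G$ occurs with positive probability at some time in $\{n,\dots,n+N\}$.*

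**Proof.** After the opening, Y faces a finite Markov decision process. Such a process has a pure stationary policy $\sigma$ whose average reward, from every state, is at least the upper limit average reward of any policy (Puterman 1994, Chapter 9).

Since $\mu(X)>\theta$, this policy earns more than $\theta$ from some state $s$ that can occur at time $n$. So some recurrent class of $\sigma$ reachable from $s$ has gain above $\theta$. This class is a closed plan. A coin tosser reaches $s$ at time $n$ with positive probability, and can reach each vertex of the plan within $N$ more rounds. ∎

## Panels

**Definition 3 (Panel).** Let $0\le\theta<1$. A *$\theta$-panel* for memory $n$ is a set of opponents such that every memory-$n$ strategy X with $\mu(X)>\theta$ is beaten by at least one of them. Let $\tau_n(\theta)$ be the least size of a $\theta$-panel of automata.

### Exact Panels

For the lower bound we build many strategies that each reward one particular rule of behaviour. We first count suitable rules.

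Let $k=n-1\ge2$. A *rule* is a map $q$ from words of $k$ rounds to $\{0,1\}$. Its *graph* joins each word $w$ to the two words obtained by appending $(0,q(w))$ or $(1,q(w))$ and dropping the oldest round. The rule is *balanced* if

- $q((DD)^k)=1$ and $q((CC)^k)=0$, and
- for every word $w'$ of $k-1$ rounds, $q$ equals $1$ on exactly two of the four words $zw'$, where $z$ is a round.

**Lemma 2.** *There are $6^{(1-o(1))4^{k-1}}$ balanced rules whose graph is strongly connected.*

**Proof.** There are $6^{4^{k-1}}/4$ balanced rules. In their graphs all in-degrees and out-degrees equal two, so each weak component is strongly connected. Any sequence of $k$ moves of X can be realized from any vertex. So each component has at least $2^k$ vertices, and there are at most $2^k$ components.

Suppose there is more than one. Then for some $w'$ the four words $zw'$ do not all lie in one component, since otherwise the components would be closed under appending arbitrary rounds. The two words with $q=0$ have the same successors, so they lie in one component. The two with $q=1$ lie in another. Choose $w_0$ from the first pair and $w_1$ from the second, avoiding $(DD)^k$ and $(CC)^k$, and exchange their values.

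The new rule is balanced. Every vertex of the first component still has a path to $w_0$, and every vertex of the second still has a path to $w_1$. Since $w_0$ now points into the second component, the two have merged.

Thus every balanced rule differs from a strongly connected one in at most $2^{k+1}$ places. Only $(4^k+1)^{2^{k+1}}=2^{o(4^k)}$ rules can be that close to a given rule. ∎

**Theorem 1.** $\;6^{(1-o(1))4^{n-2}}\le\tau_n(0)\le2^{4^n}$. *The upper bound is achieved by a panel of memory-$n$ strategies.*

**Proof.**

**Sufficiency.** Take the $2^N$ strategies that toss coins for $n$ rounds and then play a pure stationary policy. One of them uses the policy $\sigma$ from the proof of Lemma 1. This policy earns at least $0$ from every state, because defecting does. If $\mu(X)>0$, it earns more than $0$ from a state that has positive probability at time $n$.

**Necessity.** Let $q$ be balanced with a strongly connected graph. Let $E_q$ be the set of states of the form $w\,(x,q(w))$, which we can view as the edges of that graph. Call $(DD)^n$ and $(CC)^n$ the *extreme* states. Neither belongs to $E_q$. For $0<\varepsilon\le 1/(4n)$, put
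$$e_q(s)=\begin{cases}0&\text{if $s$ is extreme},\\ \varepsilon&\text{if } s\in E_q,\\ -1/(4n)&\text{otherwise.}\end{cases}$$
Let $f(s)$ be the fraction of C's among the $2n$ moves in $s$. The strategy $X_q$ defects during its opening and then uses $p=f+e_q$. At every non-extreme state, $p$ lies in $[1/(4n),\,1-1/(4n)]$.

Fix an automaton Y. Let $v(s)$ be the expected limit frequency of the state $s$, and let $\bar x,\bar y$ be the players' expected limit frequencies of cooperation. Then $\bar x=\sum_s v(s)p(s)$ and $\sum_s v(s)f(s)=(\bar x+\bar y)/2$. This gives the following form of Akin's lemma (Akin 2016):
$$\Delta(X_q,Y)=\bar x-\bar y=2\sum_s v(s)e_q(s).\tag{1}$$
An opponent who plays by the rule $q$ obtains $2\varepsilon$, so $\mu(X_q)>0$.

The transition graph of the match between $X_q$ and Y does not depend on $q$ or $\varepsilon$. Its positive transition probabilities are bounded below independently of both. Hence the set $V=\{s:v(s)>0\}$ depends only on Y, and $v\ge c_Y$ on $V$ for some $c_Y>0$ independent of $q$ and $\varepsilon$. Given a finite panel, choose $\varepsilon<c_Y/(4n)$ for all its members Y.

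Suppose that a member Y beats $X_q$, and let $V'$ be $V$ without the extreme states. By (1), $V'$ is a nonempty subset of $E_q$. Take $s\in V'$, and let $w$ be its last $k$ rounds. Y plays some move $y$ at $s$ with positive frequency, and X plays both moves there. So $w(0,y)$ and $w(1,y)$ both lie in $V$. At least one of them is not extreme, which forces $y=q(w)$. Then both lie in $V'$.

Strong connectivity now gives $V'=E_q$. Since $E_q$ determines $q$, each member beats $X_q$ for at most one $q$. Lemma 2 completes the proof. ∎

### Panels with a Tolerance

The strategies $X_q$ have tiny margins. For large margins we use strategies that force the opponent through a fixed protocol.

Let $n$ be large, and put
$$r=\lceil\log_2n\rceil+3,\qquad m=n-3r-9,\qquad H=DD\,(CC)^{r+1}\,DD.$$
Let $U$ be the set of binary words of length $m$ without $r$ consecutive equal letters. It misses a fraction at most $m2^{1-r}\le1/4$ of all words. Fix $u_0\in U$. Write $[u,w]$ for the $m$ rounds in which X plays $u$ and Y plays $w$.

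A *slot* is a pair $(u,w)$ such that $u\in U$ and $w\in\{0,1\}^m$ has more ones than $u$. The set $I$ of slots satisfies
$$|I|\ge\left(\tfrac12-o(1)-\tfrac14\right)4^m\ge c\,4^n/n^6.\tag{2}$$
A *trip* through the slot $(u,w)$ is a sequence of rounds
$$(CD)^j\;\cdot\;H\,DC\,[u_0,u]\;\cdot\;H\,CC\,[u,w]\;\cdot\;\bigl(H\,DD\,[u,w]\bigr)^l\;\cdot\;H$$
with $j\ge1$ and $l\ge0$. We call $(CD)^j$ the *hub*, each $H\,DD\,[u,w]$ a *lap*, and the round after an $H$ a *label*. Y chooses the slot letter by letter, in rounds where X's move is prescribed. X chooses $j$ and $l$ step by step, in rounds where Y must defect.

A history is *legal* if it is an initial segment of a concatenation of trips. Its *position* records

- the latest label, taken to be CD at the start,
- the number of rounds since that label, or since the last hub round if the label is CD, and
- the letters of $u$ and $w$ chosen so far in the current trip.

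The position determines which next rounds are legal.

**Lemma 3.** *Suppose X starts in the hub, chooses legal moves with probabilities that depend only on the position, and defects forever after the first illegal round. Then X can be played by a memory-$n$ strategy.*

**Proof.** Let $h=r+3$ be the length of $H$, and let $d=m+2h+1=n-r-2$. In a legal history, $(CC)^{r+1}$ occurs only inside the displayed copies of $H$, and X never defects $r+2$ times in a row.

We claim that the last $d$ rounds of a legal history determine its position. Suppose the latest label is DC, CC or DD. At most $m+h$ rounds have followed it, so the label and its $H$ are visible. Suppose $i$ rounds of the current block $[\cdot,\cdot]$ have been played. They show the first $i$ letters of the words chosen so far. Any later letters already chosen appear in the last $m-i$ rounds of the previous block, and these lie within the last $m+h+1$ rounds.

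Otherwise, either no label is visible together with its $H$, or the last one is CD. The play is then in the hub or in the $H$ after it, and the number of rounds since the last CD gives the position. This proves the claim.

Let X pretend that $n$ rounds of CD preceded the match. If the last $n$ rounds occur in some legal history, X acts according to the position. If not, X defects.

Suppose round $t$ is the first illegal round. By the claim, the $d+1$ rounds ending at $t$ occur in no legal history. They remain in X's memory after each of the rounds $t,\dots,t+r+1$. So X defects in rounds $t+1,\dots,t+r+2$. From then on X's last $r+2$ moves are always defections, and X keeps defecting. ∎

We can now prove the main result.

**Theorem 2.** *For every $0<\theta<1$,*
$$c\,4^n/n^7\;\le\;\tau_n(\theta)\;\le\;4^n .$$
*The upper bound holds for all $n\ge1$, and the lower bound for all $n$ above an absolute constant.*

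**Proof.**

**Sufficiency.** We build one automaton $Y_a$ for each state $a$. It guesses a plan, checks that the edges of the plan exist, and estimates its gain. The difficulty is that a winning plan may have arbitrarily rare edges. It could then pass the check far less often than a losing plan is accepted by statistical error. Step 3 below removes this imbalance.

Put $K=3N^2$. Let $\mathcal G_a$ be the set of plans containing $a$. Each $G\in\mathcal G_a$ has at most $2N$ edges, so we can fix a closed walk $\gamma_G$ from $a$, of length at most $K$, that uses all of them. Choose $M$ so large that $\eta=e^{-M\theta^2/8}$ satisfies
$$\eta\,|\mathcal G_a|<\theta(1-\eta)/2.\tag{3}$$

To *quit* is to defect forever. To *sample at $s$* is to follow the current plan until the state is $s$, and then to observe the next edge. The automaton $Y_a$ works as follows.

1. Choose $t$ uniformly from $\{n,\dots,n+N\}$ and toss coins for $t$ rounds. Quit unless the state is then $a$.

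2. Choose $G$ uniformly from $\mathcal G_a$. From now on follow $G$, and quit if the play ever uses an edge outside $G$. Also quit unless the next rounds trace $\gamma_G$ exactly.

3. Repeatedly pick one of two trials by a fair coin, until a trial succeeds.
   - *Trial A* samples once at the tail of each successive edge of $\gamma_G$. It succeeds if every sample is the edge in question.
   - *Trial B* samples $K$ times at $a$ for each edge of $G$ leaving $a$. It succeeds if every sample is the edge in question.

   Quit if the first success is in trial A.

4. Draw $M$ states, each by the following procedure. Pick a vertex $s$ of $G$ uniformly and sample once at every other vertex. If the sampled edges form a spanning tree directed towards $s$, output $s$. Otherwise start again with a new $s$.

5. If the last rounds of these $M$ states have average lead above $\theta/2$, follow $G$ forever. Otherwise quit.

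Failed attempts are not counted, so $Y_a$ needs only finitely many internal states. Step 3 is the two-coin method (Gonçalves, Łatuszyński and Roberts 2017). The idea of sampling through spanning trees in step 4 is that of Lovász and Winkler (1995).

Let $\mu(X)>\theta$, and let $G^*$ be the plan given by Lemma 1. Put $\beta(s)=p(s)(1-p(s))$ if $0<p(s)<1$, and $\beta(s)=1$ otherwise. Let $a$ be a vertex of $G^*$ that minimizes $\beta$. We show that $Y_a$ beats X.

By Lemma 1, step 1 is passed with some probability $\rho>0$. Suppose the chosen plan $G$ is not closed. If it has an edge of probability zero, step 2 fails. Otherwise X has a move that leaves $G$, and following $G$ leads to such a move almost surely. In both cases $Y_a$ quits, and after quitting its lead in every round is nonnegative.

Now suppose $G$ is closed. By the strong Markov property, each sample at $s$ is a fresh draw from the transition law at $s$. Let $\omega_G>0$ be the product of the edge probabilities along $\gamma_G$, and put $b=\beta(a)^K$. Step 2 and trial A each succeed with probability $\omega_G$. Trial B succeeds with probability $b$, which is the same for all closed $G\in\mathcal G_a$. So, given $G$, step 4 is reached with probability
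$$\omega_G\cdot\frac{b}{\omega_G+b}\le b.$$
Every edge of $G^*$ has probability at least $\beta(a)$. Hence $\omega_{G^*}\ge b$, and for $G^*$ the probability above is at least $b/2$.

The Markov chain tree theorem states that $\pi_G(s)$ is proportional to the sum, over spanning trees directed towards $s$, of the products of their edge probabilities (see Anantharam and Tsoucas 1989). So step 4 ends almost surely and yields $M$ independent draws from $\pi_G$. By Hoeffding's inequality, step 5 accepts $G^*$ with probability at least $1-\eta$. It accepts a plan of negative gain with probability at most $\eta$. All gains are at least $-1$, so by (3),
$$\Delta(X,Y_a)\ge\frac{\rho\,b}{|\mathcal G_a|}\left(\frac{\theta(1-\eta)}2-\eta\,|\mathcal G_a|\right)>0 .$$

**Necessity.** We use the strategies of Lemma 3. X leaves the hub with probability $\kappa$ in each round. In slot $i$ it makes a first lap with probability $\alpha_i$, and after each lap it ends the trip with probability $\delta_i$.

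The hub of a full trip has expected length and expected lead $1/\kappa$. A lap has at most $n$ rounds and total lead at most $-1$. The rest of a trip has at most $3n$ rounds. Choose $\kappa$ and $\delta_0$ in $(0,1)$ so that
$$\frac{1/\kappa-4n}{1/\kappa+4n}>\theta,\qquad \frac1{2\delta_0}=\frac1\kappa+3n+1 .$$
For a parameter $0<\varepsilon\le1/2$, there are three kinds of slot.

| Kind | $\alpha_i$ | $\delta_i$ | Expected laps in legal play |
|---|---|---|---|
| decoy | $1/2$ | $\delta_0$ | $1/(2\delta_0)$ |
| sealed | $\varepsilon^2$ | $0$ | $\infty$ |
| prize | $\varepsilon^2$ | $\varepsilon$ | $\varepsilon$ |

For $O\subseteq I$, let $X_O$ have decoys in $O$ and sealed slots elsewhere. For $i\notin O$, let $X_{O,i}$ be the same strategy except that $i$ is a prize. An opponent who always chooses the prize has, per trip, expected lead at least $1/\kappa-4n$ and expected length at most $1/\kappa+4n$. Hence $\mu(X_{O,i})>\theta$.

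Fix a finite $\theta$-panel. We view each match as a Markov chain whose state consists of Y's internal state and either the position or the fact that an illegal round has occurred. Call a recurrent class *returning* if it visits the hub. Any other recurrent class either follows an illegal round and has gain at most $0$, or consists of laps in one sealed slot and has gain at most $-1/n$.

A returning class has no illegal rounds. It uses no sealed slot either, since the play could then fail to return. Against $X_O$, therefore, each of its trips has conditional expected lead at most $-1$. Each trip also has conditional expected length at most $B=1/\kappa+3n+n/(2\delta_0)$. So the gain of the class is at most $-1/B$.

Say that Y is *hooked on $O$* if its match with $X_O$ has a reachable returning class. This depends only on the transition graph, so it does not depend on $\varepsilon$. We need three facts.

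*(a) If Y is hooked on $O$, it is hooked on every $O'\supseteq O$.* The class uses only slots in $O$, so it is still a recurrent class against $X_{O'}$. Every path to it still has positive probability.

*(b) If Y beats $X_{O,i}$, it is hooked on $O\cup\{i\}$.* Some reachable class has positive gain, so it must be returning. The matches with $X_{O,i}$ and $X_{O\cup\{i\}}$ have the same transition graph.

*(c) If $\varepsilon$ is small enough, a member hooked on $O$ beats $X_{O,i}$ for at most $2n$ slots $i\notin O$.*

To prove (c), let $\lambda_i$ be the probability that the match with $X_O$ has infinitely many laps in slot $i$. A fixed path to a returning class makes no lap in a sealed slot. Its probability is therefore bounded below independently of $\varepsilon$. So for some $c_1>0$ independent of $\varepsilon$,
$$\Delta(X_O,Y)\le-c_1-\frac1n\sum_{j\notin O}\lambda_j.\tag{4}$$

In the same match, let $\Lambda$ count the times at which X reaches the decision that follows a lap in slot $i$. Once the first lap in that slot has been chosen, the match is a finite chain whose transition probabilities do not involve $\varepsilon$. If $\Lambda$ is finite, it is at most the time that this chain spends in transient states. Hence $\mathbb E[\Lambda;\Lambda<\infty]\le c_2$ for some $c_2$ independent of $\varepsilon$.

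The strategy $X_{O,i}$ differs from $X_O$ only at these decisions, each time with probability $\varepsilon$. So the two matches can be coupled to agree forever, except with probability at most $\lambda_i+c_2\varepsilon$. Gains lie in $[-1,1]$, so
$$\Delta(X_{O,i},Y)\le\Delta(X_O,Y)+2\lambda_i+2c_2\varepsilon.\tag{5}$$

There are finitely many choices of Y, $O$ and $i$, so we may use the same $c_1$ and $c_2$ for all of them. Fix $\varepsilon$ with $2c_2\varepsilon\le c_1$. By (4) and (5), Y can beat $X_{O,i}$ only if $\lambda_i>\frac1{2n}\sum_{j\notin O}\lambda_j$. At most $2n$ slots satisfy this, which proves (c).

Let the panel have $k$ members, and suppose that $(2n+1)k<|I|$. Take a largest set $O$ on which at least $|O|$ members are hooked. The empty set qualifies, and $|O|\le k$. By (c), there is a slot $i\notin O$ such that no member hooked on $O$ beats $X_{O,i}$. So some other member beats it. By (a) and (b), at least $|O|+1$ members are hooked on $O\cup\{i\}$, which contradicts the choice of $O$.

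Hence $k\ge|I|/(2n+1)$, and (2) gives the bound. ∎

### Edge Cases

It remains to consider opponents that are weaker or stronger than automata. The saving in Theorem 2 is not available to opponents who only recall recent rounds.

**Theorem 3.** *Let $0\le\theta<1$ and let $n$ be large. A $\theta$-panel in which each member has memory $k$ for some finite $k$ has at least $2^{c4^n/n^6}$ members.*

**Proof.** Let $U'$ be the set of binary words of length $m-1$ without $r$ consecutive equal letters. For $u\in U'$, let $\bar u\in U$ be $u$ followed by the letter that differs from its last letter. For a function $\varphi:U'\times U'\to\{0,1\}$, use the trips
$$(CD)^j\;\cdot\;H\,DC\,[\bar w,0^m]\;\cdot\;H\,CC\,[\bar u,\;w\,\varphi(u,w)]\;\cdot\;H .$$
Here X draws $w$ and $u$ uniformly from $U'$, letter by letter. Y must repeat $w$ and then give the answer $\varphi(u,w)$.

The proof of Lemma 3 applies unchanged. X's words still lie in $U$, and the letters chosen so far can again be read from the current block and the end of the previous one. With $\kappa$ as before, we obtain a memory-$n$ strategy $X_\varphi$. Legal play shows that $\mu(X_\varphi)>\theta$.

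Suppose a memory-$k$ strategy Y beats $X_\varphi$. Then their match has a reachable recurrent class without illegal rounds. In that class, hubs longer than $k$ occur and are followed by every pair $(u,w)$. So after $k$ rounds of CD and the rounds that present $(u,w)$, Y answers $\varphi(u,w)$ with probability one. These preceding rounds do not depend on $\varphi$.

Hence Y beats $X_\varphi$ for at most one $\varphi$. There are $2^{|U'|^2}\ge2^{c4^n/n^6}$ functions $\varphi$. ∎

At the other extreme, an opponent who can keep score needs no help. The next observation is in the spirit of Gilboa and Samet (1989), who showed that an unrestricted player has a dominant strategy against connected finite automata.

**Theorem 4.** *For each $n$, some invincible automaton with one unbounded counter beats every memory-$n$ strategy that is not invincible.*

**Proof.** Y chooses $t\in\{n,\dots,n+N\}$ and a pure stationary policy, both uniformly. It tosses coins for $t$ rounds and then plays the policy, counting its total lead since round $t$. If the count becomes negative, Y defects forever. Its total lead never falls below $-t-1$, so Y is invincible.

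Let $\mu(X)>0$, and take $G$ from Lemma 1. When $G$ is followed, the partial sums of the lead tend to $+\infty$ almost surely, so they attain their minimum at a finite time. By the Markov property, there is a vertex $a$ from which they stay nonnegative forever with positive probability.

With positive probability, then, Y is at $a$ at time $t$, has chosen a policy that follows $G$, and never abandons it. On this event the average lead tends to $g(G)>0$ almost surely. On every other play its lower limit is nonnegative. Fatou's lemma shows that Y beats X. ∎

## Conclusion and Future Work

The two opponents behind the memory-one characterization have no small analogue for longer memory among finite automata. An exact test needs doubly exponentially many, however large each of them is. With any tolerance in $(0,1)$ the number is $4^{n+o(n)}$. So although a richer memory does not help against a known strategy, it can reduce the size of a panel enormously.

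These results count opponents. They do not bound the length of a match, and a member of our panels may win by very little even against a strategy with a large margin. Two quantitative questions remain open: the constant in the exponent of Theorem 1, and the factor $n^7$ between the bounds of Theorem 2.
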